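# How much of geodesic distance survives matrix factorisation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Gray and Rubin-Delanchy proposed recovering latent distances from a noisy $n\times n$ kernel matrix by spectral embedding followed by nonlinear dimension reduction. We show that the first step limits the accuracy of every possible second step. Take Gaussian noise, latent dimension $d$ and kernels of smoothness $s>2$. Any procedure which sees only a $p$-dimensional embedding has worst-case geodesic error at least of order $(np)^{-(s-2)/(2s+d)}+n^{-1/2}$. For periodic translation invariant kernels, with $s\ge 3d/2$ and $p\ge n^{d/(2s)}$, we attain this rate up to an arbitrarily small power of $n$, using eigenvectors normally discarded as noise. Embedding therefore reduces the effective sample size from $n^2$ to $np$. This determines the exponent of the smallest embedding dimension at which the full-matrix rate is attainable.

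## 1 Introduction

Suppose that a symmetric matrix $A\in\mathbb R^{n\times n}$ is generated from hidden $d$-dimensional positions $Z_1,\dots,Z_n$ by

$$A^{ij}=f(Z_i,Z_j)+W^{ij},\tag{1}$$

where $f$ is an unknown nonnegative definite kernel and $W$ is noise. The feature map $\phi$ of $f$ carries the latent space to a manifold $\mathcal M\subset\ell_2$. Whiteley, Gray and Rubin-Delanchy [1] proved that the geodesic distance $D_{\mathcal M}^{ij}$ between $\phi(Z_i)$ and $\phi(Z_j)$ is, for large families of kernels, latent distance after a simple change of coordinates. They therefore recommend embedding $A$ into $\mathbb R^p$ by its leading eigenvectors, and passing the result to Isomap, t-SNE or UMAP.

Their conclusion suggests that coupling the two steps more closely might improve estimation. We ask how much can be gained *without* doing so: given the embedding, how accurate is the best conceivable second step?

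Computing the truncation error of $\phi$ does not answer this question. The retained eigenvectors depend on all of $A$, and an ingenious second step might infer the discarded part of the geometry from them. We show that this is possible, and find how far it goes.

**Contribution and precursors.** There are three parts.

1. We prove that $p$ eigenvectors retain at most a fraction of order $p/n$ of the information in $A$ about a weak signal of arbitrary rank. The eigenvalues add two explicit terms (Theorem 1).
2. We deduce lower bounds for every second step, for geodesic distances (Theorem 2(a)) and for positions up to affine transformation (Theorem 3).
3. We construct a second step with the matching exponent (Theorem 2(b)), and so find the embedding dimension needed to compete with the whole matrix (Corollary 1).

Existing analyses of infinite-rank kernels bound the error of the embedding itself [2, 3, 4, 5]. Misspecified dimension in low-rank models is studied in [6], and convergence of Isomap after embedding in [7]. Minimax distance estimation has been studied for points observed on a manifold [8, 9], and there are recovery guarantees when the mean of $A^{ij}$ is a monotone function of distance [10, 11]. To our knowledge, no earlier result bounds the geodesic accuracy of all procedures applied to a spectral embedding.

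The nearest precedents for Theorem 1 concern tests based on eigenvalues alone, under rank-one alternatives [12, 13]. Our proof uses Fisher information of marginals on the orthogonal group, a technique found in [14]. The upper bound builds on the observation of Bloemendal, Knowles, Yau and Yin [15] that non-outlier eigenvectors carry information about subcritical spikes; see also [16]. Reading latent coordinates from a distinguished eigenspace follows [17].

## 2 Proposed method and its rationale

This section motivates the rate and defines the estimator. Precise statements follow in Section 3.

### 2.1 Spectral embedding, as discarding information

Let the latent space be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let

$$f(x,y)=\sum_{k\in\mathbb Z^d}\mu_k\cos\langle k,x-y\rangle=\sum_{k\in\mathbb Z^d}\mu_kb_k(x)b_k(y),\tag{2}$$

where $\mu_k=\mu_{-k}\ge0$ and $b_k(x)=\cos\langle k,x\rangle+\sin\langle k,x\rangle$. The $b_k$ are orthonormal under the uniform distribution. Under Assumption 2 below, $\phi$ is injective, and Theorem 1 of [1], applied on small cubes, gives

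$$D_{\mathcal M}^{ij}=\min_{l\in\mathbb Z^d}\|\mathbf H^{1/2}(Z_i-Z_j+2\pi l)\|,\qquad \mathbf H=\sum_k\mu_kkk^\top.\tag{3}$$

Suppose that $\mu_k$ decays like $\|k\|^{-s-d}$. Frequencies of order $L$ contribute $L^{2-s}$ to $\mathbf H$, and about $n^2L^{-2s-d}$ to the squared Frobenius norm of the kernel matrix. If only a fraction $p/n$ of this information survives embedding, these frequencies become invisible once $L^{2s+d}$ exceeds $np$. That suggests an error of $(np)^{-(s-2)/(2s+d)}$.

### 2.2 Noise eigenvectors, as estimating $\mathbf H$

To reach this error we must estimate eigenvalues of the kernel matrix far below the noise level. Scale the noise to have limiting spectrum $[-2,2]$. Let $\nu_0$ be the semicircle law and $m(z)=\int(x-z)^{-1}\nu_0(dx)$. The limiting spectral measure in the direction of a spike of size $\theta\ge0$ is

$$\nu_\theta(dx)=\frac{\nu_0(dx)}{1-\theta x+\theta^2}+\mathbf 1\{\theta>1\}(1-\theta^{-2})\,\delta_{\theta+1/\theta}(dx);\tag{4}$$

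see [16]. It has mean $\theta$ and Stieltjes transform $m/(1+m\theta)$. Its density relative to $\nu_0$ near $x=-2$ is about $(1+\theta)^{-2}$. Thus eigenvectors with very negative eigenvalues avoid each signal direction, by an amount which reveals its strength.

Fix a nonzero smooth function $g_0\ge0$ supported in $(0,1)$. Fix also a smooth nondecreasing $\chi_+$ which vanishes on $(-\infty,3]$ and equals $x$ on $[4,\infty)$. For a small $\varepsilon>0$, put

$$L=(np)^{1/(2s+d)},\qquad \kappa=n^{-\varepsilon}(p/n)^{2/3},\qquad \sigma=(n-2d+1)^{1/2},$$

$$g_1(x)=g_0\Big(\frac{x+2}{\kappa}\Big),\qquad \chi=\chi_+-\frac{g_1}{\int g_1\,d\nu_0},\qquad \Phi(\theta)=\int\chi\,d\nu_\theta .$$

Extend $\Phi$ to $\theta<0$ by its tangent at zero. Call $\pm e_1,\dots,\pm e_d$ the *axis frequencies*, and let $\Gamma$ contain all other $k$ with $\|k\|\le L$.

**Algorithm 1.** The input is the $p$ eigenpairs $(\lambda_j,u_j)$ of $A$ with largest $|\lambda_j|$, including the signs of the eigenvalues.

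1. Divide the $2d$ largest eigenvalues into consecutive pairs, numbered $a=1,\dots,d$ from the smallest. If pair $a$ has eigenvectors $u,u'$, set $\hat Z_i^{(a)}=\arg(u^{(i)}+\mathrm i\,u'^{(i)})$ and $w_{\pm e_a}=(u\pm u')/\sqrt2$. Let $n\hat\mu_{\pm e_a}$ be either eigenvalue of the pair.
2. Take $k\in\Gamma$ in order of nondecreasing norm. Obtain $w_k$ by orthonormalising $(b_k(\hat Z_i))_{i\le n}$ against all earlier $w$'s.
3. For $k\in\Gamma$, set $\hat\mu_k=\frac\sigma n\,\Phi^{-1}\big(\sum_{j\le p}\chi(\lambda_j/\sigma)\langle u_j,w_k\rangle^2\big)$.
4. Return $\hat D$ from (3), using $\hat Z$ and $\hat{\mathbf H}=\sum_{\|k\|\le L}\hat\mu_kkk^\top$. Return zero if any step is undefined.

## 3 Theory

### 3.1 Setup and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A *GOE matrix* is symmetric, with independent centred Gaussian entries of variance $1$ above the diagonal and $2$ on it.

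**Assumption 1.** The $Z_i$ are independent and uniform on the latent space, and $W$ is an independent GOE matrix.

**Assumption 2.** The latent space is $\mathbb T^d$ and $f\in\mathcal F_s$, where $s>2$. The class $\mathcal F_s$ consists of the kernels (2) with $\mu_{\pm e_a}\in[2a,2a+1]$ for $a=1,\dots,d$, and $\mu_k\le(1+\|k\|)^{-s-d}$ for every other $k$.

The decay is that of a Matérn kernel of order $s/2$. Separating the axis coefficients lets Algorithm 1 identify the coordinates. The lower bound carries over to any larger class of kernels or noise distributions.

A *$p$-dimensional procedure* is any measurable, possibly randomised, function of all the eigenvalues of $A$ and of the $p$ eigenvectors, given up to sign, whose eigenvalues are largest in magnitude. This includes the spectral pipelines of [1], with any tuning based on the embedding and any rule choosing at most $p$ dimensions from the spectrum. For $p=n$ it includes every function of $A$.

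### 3.2 Information in the matrix and in its embedding

For a symmetric $N\times N$ matrix $B$ and $I\subset\{1,\dots,N\}$, let $T_I(B)$ consist of all the ordered eigenvalues and the eigenprojections $u_ku_k^\top$, $k\in I$.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $N\ge3$, let $W$ be an $N\times N$ GOE matrix, and let $M$ be symmetric with $\|M\|^2\le c_0N$. If $|I|=p\ge1$, then*

$$\mathrm{KL}\big(T_I(M+W)\,\|\,T_I(W)\big)\le C\left(\frac pN\|M\|_F^2+\frac{(\operatorname{tr}M)^2}{N}+\frac{\|M\|_F^4}{N^2}\right).$$

For the whole matrix, the divergence is $\|M\|_F^2/4$. A traceless signal with $1\ll\|M\|_F^2\ll N/p$ is therefore easy to detect from the matrix, but cannot be detected from the spectrum and $p$ eigenvectors. All proofs are in the appendix.

### 3.3 Geodesic distance from the embedding

**Translation invariant kernels.** Put

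$$\beta=\frac{s-2}{2s+d},\qquad r_{n,p}=\max\{(np)^{-\beta},n^{-1/2}\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $s$ and $d$, such that the following hold.*

*(a) For all large $n$, all $1\le p\le n$ and every $p$-dimensional procedure $\hat D$,*

$$\sup_{f\in\mathcal F_s}\mathbb P\Big(\max_{i,j}|\hat D^{ij}-D_{\mathcal M}^{ij}|\ge c\,r_{n,p}\Big)\ge\frac13 .$$

*With $(np)^{-\beta}$ in place of $r_{n,p}$, this remains true if the procedure is told $Z_1,\dots,Z_n$. For $d\ge2$ it then also remains true if the error is minimised over rescalings of $\hat D$.*

*(b) Suppose $s\ge3d/2$, and fix a sufficiently small $\varepsilon>0$. Algorithm 1 satisfies*

$$\max_{i,j}|\hat D^{ij}-D_{\mathcal M}^{ij}|\le n^{C\varepsilon}r_{n,p}$$

*with probability tending to one, uniformly over $f\in\mathcal F_s$ and $n^{d/(2s)}\le p\le n$.*

Define the *error exponent* of a family of procedures as the supremum of those $a$ for which some member has error at most $n^{-a}$ with probability tending to one, uniformly over $\mathcal F_s$.

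**Corollary 1.** *Let $s>2$, $s\ge3d/2$ and $p=\lceil n^\alpha\rceil$, where $0\le\alpha\le1$. The $p$-dimensional procedures have the same error exponent as unrestricted procedures if and only if*

$$\alpha\ge\min\Big\{1,\frac{d+4}{2s-4}\Big\}.$$

Indeed, Theorem 2 with $p=n$ gives the unrestricted exponent $\min\{2\beta,1/2\}$. The displayed condition says that $(1+\alpha)\beta$ is at least this number. It also implies $\alpha\ge d/(2s)$, so part (b) applies.

**Kernels on an interval.** On $[0,1]$, Proposition 3 of [1] identifies the target of Isomap, up to sign and translation, as the points $\psi(Z_i)$. Here

$$\psi(z)=\int_0^z\mathbf H_x^{1/2}\,dx,\qquad \mathbf H_z=\partial_x\partial_yf(z,z).$$

The obstruction persists for these positions, even if an arbitrary affine error is forgiven.

**Theorem 3.** *Let Assumption 1 hold on $[0,1]$, and let $s>2$. For all large $n$ and $1\le p\le n$ there are two kernels satisfying the assumptions of [1], with $1\le\mathbf H_z\le2$ and $C^s$ norms bounded in terms of $s$, such that every $p$-dimensional procedure $\hat Z$ satisfies, for at least one of them,*

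$$\mathbb P\Big(\inf_{a,a'\in\mathbb R}\max_i|a\hat Z_i+a'-\psi(Z_i)|\ge c\,(np)^{-(s-2)/(2s+1)}\Big)\ge\frac13 .$$

*Here $c>0$ depends only on $s$.*

## 4 Example: Matérn smoothness $5/2$ in two dimensions

Take $d=2$ and $s=5$, so that $\beta=1/4$. Theorem 2 gives the following worst-case errors for the best second step.

| Embedding dimension | Error |
|---|---|
| bounded | at least $cn^{-1/4}$ |
| $n^{1/5}$ | $n^{-3/10+o(1)}$ |
| $n^{1/2}$ | $n^{-3/8+o(1)}$ |
| $n$ | $n^{-1/2+o(1)}$ |

By the argument giving (9) below, only $O(n^{1/7})$ eigenvalues of the kernel matrix exceed the noise level. Nevertheless, the optimal exponent keeps improving until $p=n^{1-o(1)}$. With a bounded embedding dimension, the number of nodes needed for a given accuracy is essentially at least the square of the number needed with the whole matrix.

## 5 Conclusion

Geodesic distance depends on second derivatives of the kernel, and so gives substantial weight to eigenvalues below the noise level. The information about these eigenvalues is spread across the eigenvectors of $A$. Keeping $p$ of them leaves an effective sample size of $np$, whatever dimension reduction follows.

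The lower bound holds for all $d$, $s>2$ and $p$. We have proved it sharp only for $\mathcal F_s$, with $s\ge3d/2$ known and $p\ge n^{d/(2s)}$. The proofs use Gaussian noise. For graphs the question needs a different formulation, such as one with finite precision: an integer symmetric matrix with irreducible characteristic polynomial is determined by one exact eigenpair, through Galois conjugation. Our results also do not cover other factorisations, such as node2vec.

## Appendix A: Theory

### A.1 Supporting results and proof of Theorem 1

We use the following standard facts.

**Gaussian matrices.** An $N\times N$ GOE matrix has density proportional to $e^{-\|W\|_F^2/4}$, and $\mathbb P(\|W\|>2\sqrt N+t)\le2e^{-t^2/4}$. Also $\mathrm{TV}(M+W,M'+W)\le\|M-M'\|_F$. A smooth probability density $g$ relative to the law of $W$ satisfies the log-Sobolev inequality $\mathbb E[g\log g]\le\mathbb E[g\|\nabla\log g\|_F^2]$. If $G$ is $K$-Lipschitz in Frobenius norm, then $\operatorname{Var}G(W)\le2K^2$ and $\log\mathbb Ee^{G(W)}\le\mathbb EG(W)+K^2$.

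**The orthogonal group.** Give $SO(N)$, $N\ge3$, the Frobenius metric and Haar probability measure. For a smooth positive probability density $g$,

$$\int g\log g\le\frac CN\int g\,\|\nabla\log g\|^2,\qquad \mathbb E\|U-U'\|_F^2\le\frac CN\int g\log g,\tag{5}$$

where the second inequality holds for some coupling of $U\sim g$ with a Haar matrix $U'$. The first is [18, Theorem 5.16]. It implies the second [19], and a Poincaré inequality with constant $C/N$.

*Proof of Theorem 1.* Write $M+W=U\Lambda U^\top$, choosing the column signs uniformly subject to $U\in SO(N)$. When $M=0$, $U$ is Haar and independent of $\Lambda$. In general, its conditional law $\pi$ given $\Lambda$ has density

$$g(U)\propto\exp\big(\langle M,U\Lambda U^\top\rangle/2\big).$$

Let $U_I$ contain the columns indexed by $I$. Let $g_I(U)$ be the average of $g(UO)$ over rotations $O$ of the other columns, and put

$$\mathcal K_I=\int g_I\log g_I,\qquad y_I=\mathbb E_\pi\|MU_I\|_F^2 .$$

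By the chain rule, the required divergence is at most $\mathbb E\mathcal K_I$ plus the divergence between the two laws of $\Lambda$.

*Eigenvectors.* Put $P=U_IU_I^\top$. Differentiate $\log g_I(e^{tK}U)$ at zero, with $K$ antisymmetric. The block $(\mathrm I-P)K(\mathrm I-P)$ does not move $U_I$, so we may take it to be zero. The derivative is then a weighted average of

$$\tfrac12\langle K,MB-BM\rangle,\qquad B=UO\Lambda O^\top U^\top .$$

Every such $B$ commutes with $P$, so $\|(MB-BM)P\|_F\le2\|\Lambda\|\|MU_I\|_F$. It follows that $\|\nabla\log g_I\|\le\sqrt2\|\Lambda\|\|MU_I\|_F$. The two inequalities in (5), with $\mathbb E\|MU_I'\|_F^2=|I|\|M\|_F^2/N$, give

$$\mathcal K_I\le\frac{C\|\Lambda\|^2}{N}y_I,\qquad y_I\le\frac{2|I|}N\|M\|_F^2+\frac{C\|M\|^2}{N}\mathcal K_I .\tag{6}$$

Suppose $\|\Lambda\|\le4\sqrt N$. For small $c_0$, substituting the first bound into the second shows that, for every $I$,

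$$y_I\le\frac{4|I|}N\|M\|_F^2,\qquad \mathcal K_I\le\frac{C|I|}N\|M\|_F^2 .\tag{7}$$

On the complementary event, use (6) with $y_I\le\|M\|_F^2$. By the Gaussian norm tail, its contribution to $\mathbb E\mathcal K_I$ is at most $Ce^{-cN}\|M\|_F^2$.

*Eigenvalues.* Their likelihood ratio is the conjugation invariant function

$$\ell(B)=\int_{SO(N)}\exp\big(\langle M,OBO^\top\rangle/2-\|M\|_F^2/4\big)\,dO .$$

By the Gaussian log-Sobolev inequality, their divergence is at most $\mathbb E\|\nabla\log\ell(\Lambda)\|_F^2$, where $\Lambda$ is the spectrum of $M+W$. The gradient equals $\frac12\mathbb E_\pi[U^\top MU]$. It is diagonal, because $\pi$ is invariant under changing the signs of any two columns.

Suppose again that $\|\Lambda\|\le4\sqrt N$, and let $D$ be diagonal with $\|D\|_F=1$. By (5), and (7) for the full index set, we can couple $U\sim\pi$ with Haar $U'$ so that $\mathbb E\|U-U'\|_F^2\le C\|M\|_F^2/N$. By (7) for single columns, $\mathbb E\|M(U+U')D\|_F^2\le C\|M\|_F^2/N$. Now

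$$\operatorname{tr}(DU^\top MU)-\operatorname{tr}(DU'^\top MU')=\langle U-U',M(U+U')D\rangle,$$

and the second trace has mean $\operatorname{tr}D\operatorname{tr}M/N$. Cauchy–Schwarz, followed by maximisation over $D$, gives

$$\|\mathbb E_\pi[U^\top MU]\|_F\le\frac{|\operatorname{tr}M|}{\sqrt N}+\frac{C\|M\|_F^2}{N}.$$

The left side never exceeds $\|M\|_F$, so the event $\|\Lambda\|>4\sqrt N$ again contributes at most $Ce^{-cN}\|M\|_F^2$. Adding the bounds proves the theorem. ∎

### A.2 Supporting results and proofs of the lower bounds

Kernel matrices have eigenvalues of order $n$, which Theorem 1 does not allow. We first remove them.

Fix $q\ge1$ and $a>0$; constants in the next two results depend on these. Write a symmetric matrix as $S+B$, where $S$ is its spectral part for the $q$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_q$. Let $P$ project orthogonally to their eigenvectors, and regard $B$ as acting on the range of $P$.

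**Lemma 1.** *Let $F,\Delta$ be nonnegative definite, with $\lambda_q(F)-\lambda_{q+1}(F)\ge an$ and $\|\Delta\|_F\le\eta\sqrt n$, where $0\le\eta\le1$. Suppose either that $\Delta=0$, or that $F$ has rank $q$ and $\Delta F=0$.*

*Let $\mathsf P_\Delta$ be the law of $(S,B)$ for $F+\Delta+W$. Let $\mathsf Q_\Delta$ be the law obtained by taking $S$ from $F+W$ and setting $B=P(F+\Delta+W')P$, with $W'$ an independent GOE matrix. Then*

$$\mathrm{TV}(\mathsf P_\Delta,\mathsf Q_\Delta)\le C(\eta+n^{-1/2}).$$

*Proof.* We may assume that $n$ is large. By the Weyl integration formula, Lebesgue measure in the coordinates $(S,B)$ is a measure in $S$ times $h_S(B)\,dB$, where

$$h_S(B)=\mathbf 1\{\lambda_1(B)<\lambda_q\}\prod_{k\le q}\det(\lambda_k-B).$$

Moreover, $\|S+B-F\|_F^2-\|B-PFP\|_F^2$ depends only on $S$. Therefore $d\mathsf P_0/d\mathsf Q_0=h_S(B)/\mathbb E_{\mathsf Q_0}[h_S\mid S]$. Including the two Gaussian shifts gives

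$$\log\frac{d\mathsf P_\Delta}{d\mathsf Q_\Delta}=\log\frac{h_S(B)}{\mathbb E_{\mathsf Q_0}[h_S\mid S]}+\frac{\langle\Delta-P\Delta P,\,S+B-F\rangle}{2}-\frac{\|\Delta\|_F^2-\|P\Delta P\|_F^2}{4}.\tag{8}$$

Work under $\mathsf Q_\Delta$, on the event $\mathcal E=\{\|W\|,\|W'\|\le3\sqrt n\}$. Weyl's inequality gives $\lambda_q\ge\lambda_q(F)-3\sqrt n$ and $\|PFP\|\le\lambda_{q+1}(F)+6\sqrt n$. Hence $\lambda_q\ge an/2$ and $\lambda_q-\lambda_1(B)\ge an/2$.

The numerator of the second term in (8) equals $\langle\Delta,S\rangle+\langle P\Delta P,F\rangle$, which is nonnegative.

For the third term, let $(U,\Lambda)$ be the leading $q$ eigenpairs of $F+W$. Since $\Delta F=0$, we have $\Delta U=\Delta WU\Lambda^{-1}$. Thus

$$\|\Delta\|_F^2-\|P\Delta P\|_F^2\le2\|\Delta U\|_F^2\le C\eta^2 .$$

For the first term, let $\ell$ equal $\log$ on $[an/2,\infty)$, continued by its tangent line, and set $G(B)=\sum_{k\le q}\operatorname{tr}\ell(\lambda_k-B)$. Then $h_S\le e^G$, with equality on $\mathcal E$, and $G$ is $Cn^{-1/2}$-Lipschitz. With $\bar G=\mathbb E_{\mathsf Q_0}[G\mid S]$, Gaussian concentration gives

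$$\log\mathbb E_{\mathsf Q_0}[h_S\mid S]\le\bar G+C/n,\qquad \mathbb E_{\mathsf Q_\Delta}|G-\bar G|\le C(\eta+n^{-1/2}).$$

Finally, total variation equals $\mathbb E_{\mathsf Q_\Delta}(1-d\mathsf P_\Delta/d\mathsf Q_\Delta)_+$. This is at most $\mathbb P(\mathcal E^c)$ plus the expected negative part of (8) on $\mathcal E$. ∎

**Proposition 1.** *Let $F$ be nonnegative definite of rank $q$, with $\lambda_q(F)\ge an$, and let $\Pi$ project onto its kernel. Let $\Delta_1,\Delta_2$ be nonnegative definite with common trace $nt$. Suppose that, for $j=1,2$,*

$$t\le\eta,\qquad \|\Delta_j-t\mathrm I\|_F^2\le\eta^2n/p,\qquad \|\Delta_j(\mathrm I-\Pi)\|_F\le\eta .$$

*Then the outputs of any $p$-dimensional procedure on $F+\Delta_1+W$ and $F+\Delta_2+W$ are within total variation distance $C(\sqrt\eta+n^{-1/2})$.*

*Proof.* We may assume that $\eta$ is small and $n$ large. If $p\ge\eta n$, then $\|\Delta_1-\Delta_2\|_F\le2\sqrt\eta$, which suffices. Suppose $p<\eta n$.

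Replace $\Delta_j$ by $\Delta_j'=\Pi\Delta_j\Pi$. This moves it by at most $2\eta$ in Frobenius norm, and so costs at most $2\eta$ in total variation. As $\|\Delta_j'\|_F\le2\eta\sqrt n$, Lemma 1 lets us pass to $\mathsf Q_{\Delta_j'}$.

Now $S$ has the same law for both $j$. Given $S$, the matrix $B-tP$ is a GOE matrix of size $N=n-q$ plus

$$M_j=P(F+\Delta_j'-t\mathrm I)P .$$

If $\|W\|\le3\sqrt n$, then $\|PF\|\le\|P(F+W)\|+\|W\|\le6\sqrt n$. Hence $\|PFP\|\le\|PF\|^2/\lambda_q(F)\le C$, and

$$\|M_j\|_F^2\le C(1+\eta^2n/p).$$

Since $\operatorname{tr}(\Delta_j-t\mathrm I)=0$, and both $\mathrm I-\Pi$ and $\mathrm I-P$ have rank $q$, we also have $|\operatorname{tr}M_j|\le C(1+\eta\sqrt n)$.

Apply Theorem 1 with $I$ consisting of the first $p$ and last $p$ indices. For both $j$, the conditional law of $T_I(B-tP)$ is within divergence $C(p/n+\eta^2)\le C\eta$ of the same reference law. The input of the procedure is a function of $S$ and $T_I(B-tP)$. Pinsker's inequality completes the proof. ∎

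*Proof of Theorem 2(a).* Let $f_0$ have $\mu_{\pm e_a}=2a$ and no other nonzero coefficients. In this subsection take $L=\lceil(np)^{1/(2s+d)}\rceil$. For $j=1,2$, define

$$\Gamma_j=\{k: jL<|k^{(1)}|\le(j+1)L,\ |k^{(a)}|\le L\text{ for }a\ge2\},$$

$$\delta_j(x)=\rho L^{-s-d}\sum_{k\in\Gamma_j}\cos\langle k,x\rangle,\qquad f_j(x,y)=f_0(x,y)+\delta_j(x-y).$$

For a small constant $\rho>0$, both kernels belong to $\mathcal F_s$. The sets $\Gamma_j$ have equal cardinality, of order $L^d$. Hence

$$t:=\delta_1(0)=\delta_2(0)\le C\rho,\qquad \|\delta_j\|_{L^2}^2\le C\rho^2/(np).$$

Let $F$ and $\Delta_j$ be the matrices of $f_0$ and $\delta_j(x-y)$ at the sample points, and put $v_k=n^{-1/2}(b_k(Z_i))_{i\le n}$. The $2d$ axis vectors $v_k$ span the range of $F$, and their Gram matrix tends to the identity in probability. So $\lambda_{2d}(F)\ge n$ with probability tending to one.

We have $\mathbb E\|\Delta_j-t\mathrm I\|_F^2\le C\rho^2n/p$. For an axis frequency $k$, the terms $\delta_j(Z_i-Z_l)b_k(Z_l)$, $l\ne i$, are independent and centred given $Z_i$. Thus

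$$\mathbb E\|\Delta_jv_k\|^2\le t^2+2n\|\delta_j\|_{L^2}^2\le C\rho^2 .$$

By Markov's inequality, Proposition 1 applies with $\eta=C'\rho$, outside an event of probability $1/8$ for $Z$. Take $\rho$ small and $n$ large. Then the joint laws of $Z$ and the output under $f_1$ and $f_2$ are within total variation distance $1/4$, even if the procedure uses $Z$.

The two metrics are diagonal and uniformly bounded above and below. They satisfy

$$\mathbf H_2-\mathbf H_1=\gamma e_1e_1^\top,\qquad \gamma\asymp\rho L^{2-s}\asymp(np)^{-\beta}.$$

At a displacement $x\in[-\pi,\pi]^d$, the ratio of the two squared distances is therefore $1+\gamma(x^{(1)})^2/(x^\top\mathbf H_1x)$. With probability tending to one, some sample displacement is within any fixed small distance of $e_1$. Its two lengths differ by at least $c\gamma$. For $d\ge2$ there is also a displacement close to $e_2$, and the ratio of the lengths of these two displacements changes by at least $c\gamma$. That ratio is unaffected by rescaling.

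An error below a sufficiently small multiple of $\gamma$ would thus identify $j$. The two failure probabilities sum to at least $3/4-o(1)$, proving the bound $c(np)^{-\beta}$.

For the bound $cn^{-1/2}$, use $f_0$ and compare $Z$ with the sample obtained by adding $c'n^{-1/2}e_1$ to $Z_1$. The two samples have the same law. Their kernel matrices differ by at most $Cc'\le1/4$ in Frobenius norm. With probability tending to one, some $Z_1-Z_l$ is close to $e_1$, and then $D_{\mathcal M}^{1l}$ changes by at least a constant times $n^{-1/2}$. Apply the same testing argument given $Z$, and average. ∎

*Proof of Theorem 3.* Fix a nonzero smooth $\zeta$ supported in $(1/4,1/2)$, with $0\le\zeta\le1$. With $\delta_j$ as above and $d=1$, take

$$f_j(x,y)=xy+\zeta(x)\zeta(y)\delta_j(x-y).$$

These kernels are nonnegative definite, and $f_j(x,1)=x$ gives injectivity. Derivatives of order $l$ of the second term are $O(\rho L^{l-s})$, so its $C^s$ norm is bounded by interpolation. Also

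$$\mathbf H_{j,z}=1+\zeta'(z)^2\delta_j(0)-\zeta(z)^2\delta_j''(0),$$

which lies in $[1,2]$ for small $\rho$. Moreover $\mathbf H_{2,z}-\mathbf H_{1,z}=\gamma\zeta(z)^2$.

Apply Proposition 1 with $F=nvv^\top$, where $v=n^{-1/2}(Z_i)_{i\le n}$. The perturbations have a common trace $nt$, with $t\le C\rho$. Since $L\le n$,

$$\mathbb E\|\Delta_j-t\mathrm I\|_F^2\le\mathbb E\|\Delta_j\|_F^2\le C\rho^2(nL^{-2s}+n^2L^{-2s-1})\le C\rho^2n/p .$$

Conditioning on $Z_i$ as before gives

$$\mathbb E\|\Delta_jv\|^2\le C\rho^2+Cn^2\sup_x\Big|\int_0^1\delta_j(x-y)\,y\,\zeta(y)\,dy\Big|^2 .$$

The Fourier transform of $y\zeta(y)$ decays faster than every power, and $L\ge n^{1/(2s+1)}$, so the last term is $o(1)$. The two experiments are again within total variation distance $1/4$.

With probability tending to one there are sample points $z_0\le1/4$, $z_1\in[1/2,3/5]$ and $z_2\ge4/5$. Consider the affine invariant

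$$\frac{\psi(z_1)-\psi(z_0)}{\psi(z_2)-\psi(z_1)}.$$

Its denominator is $z_2-z_1\ge1/5$ for both kernels, while its numerators differ by at least $c\gamma$. The same testing argument applies. ∎

### A.3 Supporting results and proof of the upper bound

We now assume the conditions of Theorem 2(b), and use the notation of Section 2.2. Take $q=2d$ and $N=n-2d$. Write $x\lesssim y$ if $x\le n^{C\varepsilon}y$ with probability tending to one, uniformly over $f$ and $p$, and simultaneously over the indices present. The constant in the exponent does not depend on $\varepsilon$.

The assumptions imply

$$L^d\le\min\{p,(np)^{1/4}\},\qquad L\le n^{2/5},\qquad L^s\le n .$$

Also $N\kappa^{3/2}\asymp pn^{-3\varepsilon/2}\ge n^c$. With $v_k$ as above, the kernel matrix is $F=n\sum_k\mu_kv_kv_k^\top$. Set

$$\Theta=PFP/\sigma,\qquad \theta_k=n\mu_k/\sigma .$$

Frequencies $\|k\|\le K$ contribute a matrix of rank $O(K^d)$ to $\Theta$. The others contribute a nonnegative definite matrix of trace $O(\sqrt nK^{-s})$. Interlacing, with $K=n^{1/(2s+2d)}$, gives

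$$R:=\operatorname{tr}\min(\Theta,1)\le Cn^{d/(2s+2d)}\le Cn^{1/5}.\tag{9}$$

**Lemma 2.** *Uniformly in $n$ and $p$, we have $c\le\Phi'\le C$, and $\Phi'$ is $C$-Lipschitz.*

*Proof.* For $\theta\ge0$, formula (4) writes $\Phi$ as the sum of two terms. The first is an average of $-(1-\theta x+\theta^2)^{-1}$ over $x\in[-2,-1]$. Its derivative is positive, and bounded below on $[0,4]$. The second is $\mathbf 1\{\theta>1\}(1-\theta^{-2})\chi_+(\theta+1/\theta)$. It is smooth and nondecreasing, and equals $\theta-\theta^{-3}$ for $\theta\ge4$. Both have bounded first and second derivatives. ∎

Translations and coordinate reflections of $Z$, accompanied by the corresponding change of $f$, preserve $F$, $D_{\mathcal M}$ and $\mathcal F_s$.

**Lemma 3.** *With probability tending to one, $\lambda_{2d}(F)-\lambda_{2d+1}(F)\ge n/3$. After a change of coordinates as above, determined by $(Z,S)$,*

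$$\|\hat Z_i-Z_i\|\lesssim n^{-1/2},\qquad |\hat\mu_{\pm e_a}-\mu_{\pm e_a}|\lesssim n^{-1/2},$$

*where the first difference is taken on the torus, and*

$$\|w_k-v_k\|^2\lesssim(1+\|k\|)^{\max(d,2)}/n\qquad(\|k\|\le L).$$

*Proof.* Let $V_K$ have columns $v_k$, $\|k\|\le K$. The matrix $V_K^\top V_K$ is a sum of $n$ independent nonnegative definite matrices, each with mean $\mathrm I/n$ and norm $O(K^d/n)$. The matrix Bernstein inequality [20] gives

$$\|V_K^\top V_K-\mathrm I\|\lesssim(K^d/n)^{1/2},\qquad 1\le K\le L+1 .\tag{10}$$

Our changes of coordinates multiply $V_K$ on the right by an orthogonal matrix, and so preserve (10).

The infinite matrix $(\sqrt{\mu_k\mu_l}\langle v_k,v_l\rangle)_{k,l}$ differs from $\operatorname{diag}(\mu_k)$ by $O(1/n)$ in expected squared Frobenius norm. Hence the non-axis part of $F$ has norm at most $(1+o(1))n$. So $\lambda_{2d+1}(F)$ and $\lambda_{2d+1}(A)$ are at most $3n/2$.

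For axis frequencies, Hoeffding's inequality and Gaussian tails give

$$\|Av_k-n\mu_kv_k\|_\infty\lesssim1 .\tag{11}$$

By (10) and (11), $A$ has two eigenvalues at distance $\lesssim\sqrt n$ from each $n\mu_{e_a}$. These are its $2d$ largest, and each pair is separated from the remaining spectrum by $2n/5$. This proves the assertions about the gap and $\hat\mu$.

The separation also shows that $v_{\pm e_a}$ are at distance $\lesssim n^{-1/2}$ from the corresponding eigenspace. Thus $(w_{e_a},w_{-e_a})$ is that close to an orthogonal transformation of $(v_{e_a},v_{-e_a})$. Absorb the best such transformation by rotating or reflecting coordinate $a$.

Let $(\lambda,u)$ be either eigenpair. Let $v$ be the corresponding vector $\sqrt{2/n}\,(\cos Z_i^{(a)})_i$ or $\sqrt{2/n}\,(\sin Z_i^{(a)})_i$. The rows of $A$ have norm $O(\sqrt n)$, so $\|A(u-v)\|_\infty\lesssim1$. From $\lambda u=Av+A(u-v)$ and (11), we get $\|u-v\|_\infty\lesssim1/n$. This proves the bound on $\hat Z$.

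Let $E=(n^{-1/2}e^{\mathrm i\langle k,Z_i\rangle})_{i,\|k\|\le K}$, which is $V_K$ times a unitary matrix. Define $\hat E$ in the same way from $\hat Z$. Expanding over multi-indices,

$$\hat E-E=\sum_{|\alpha|\ge1}\frac{\mathrm i^{|\alpha|}}{\alpha!}\operatorname{diag}\big((\hat Z_i-Z_i)^\alpha\big)\,E\,\operatorname{diag}(k^\alpha).$$

Therefore $\|\hat E-E\|\lesssim K/\sqrt n$. Take $K=1+\|k\|$, and scale the vectors entering step 2 by $n^{-1/2}$. The vectors used up to stage $k$, including the axis vectors, then form a matrix at operator distance $\lesssim K/\sqrt n$ from the corresponding columns of $V_K$. By (10), their Gram matrix is at distance $\lesssim(K+K^{d/2})/\sqrt n$ from the identity, and this distance tends to zero. Gram–Schmidt moves the last vector by at most a constant times that distance. ∎

**Lemma 4.** *Put $a_k=w_k^\top\Phi(\Theta)w_k$. Then*

$$\sum_{k\in\Gamma}\|k\|^2|a_k-\Phi(\theta_k)|\lesssim1+\sqrt nL^{2-s}.$$

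*Proof.* Let $\Theta_1=\sum_{\|k\|\le L}\theta_kPv_kv_k^\top P$. Treating diagonal and off-diagonal entries of the remaining kernel separately gives

$$\mathbb E\|\Theta-\Theta_1\|_F^2\le C(L^{-2s}+nL^{-2s-d})\le CnL^{-2s-d}.$$

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. By Markov's inequality and Cauchy–Schwarz, replacing $\Theta$ by $\Theta_1$ therefore changes the sum by $\lesssim\sqrt nL^{2-s}$.

Let $\Theta_0=\sum_{k\in\Gamma}\theta_kw_kw_k^\top$. We use the inequality [21]

$$\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F^2\le2\|X-Y\|_F^2 .$$

We have $Pw_k=w_k$ on $\Gamma$, and $Pw_k=0$ for axis frequencies. Since $s>\max(d,2)$, Lemma 3 gives

$$\|\Theta_1^{1/2}-\Theta_0^{1/2}\|_F^2\le2\sum_{\|k\|\le L}\theta_k\|v_k-w_k\|^2\lesssim n^{-1/2}.$$

Thus the numbers $t_k=\|(\Theta_1^{1/2}-\theta_k^{1/2})w_k\|$ satisfy $\sum_\Gamma t_k^2\lesssim n^{-1/2}$. Integrate the inequality

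$$|x-\theta_k|\le(\sqrt x-\sqrt{\theta_k})^2+2\sqrt{\theta_k}\,|\sqrt x-\sqrt{\theta_k}|$$

against the spectral measure of $\Theta_1$ at $w_k$. With Lemma 2 this gives

$$|w_k^\top\Phi(\Theta_1)w_k-\Phi(\theta_k)|\le C(t_k^2+\sqrt{\theta_k}\,t_k).$$

The weighted sum of these errors is

$$\lesssim L^2n^{-1/2}+n^{-1/4}\Big(\sum_\Gamma\|k\|^4\theta_k\Big)^{1/2}\lesssim L^2n^{-1/2}+1+L^{2-s/2}.$$

Since $L^s\le n$, this has the required size. ∎

For the next lemma, let $\widetilde W$ be an $N\times N$ GOE matrix divided by $\sigma=\sqrt{N+1}$, and put $Y(z)=(\widetilde W-z)^{-1}-m(z)\mathrm I$. We use the local semicircle laws [22, Theorem 2.12], [23, Theorem 2.1]. For bounded $z$ with $\operatorname{Im}z\ge N^{-9/10}$, and deterministic unit vectors $x,y$,

$$|x^\top Yy|\le N^\varepsilon\Bigg(\sqrt{\frac{\operatorname{Im}m}{N\operatorname{Im}z}}+\frac1{N\operatorname{Im}z}\Bigg),\qquad \frac{|\operatorname{tr}Y|}N\le\frac{N^\varepsilon}{N\operatorname{Im}z},\tag{12}$$

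except with probability smaller than every power of $1/N$. Eigenvalue rigidity [23, Theorem 2.2], together with $N\kappa^{3/2}\ge n^c$, implies that with probability tending to one

$$\#\{j:|\lambda_j(\widetilde W)|\ge2-t\}\le CNt^{3/2}\quad\text{for all }t\ge\kappa .\tag{13}$$

**Lemma 5.** *Let $\Theta$ be a deterministic nonnegative definite matrix satisfying (9), and let $X=\Theta+\widetilde W$.*

*(i) For deterministic symmetric $\Delta$ of rank $O(L^d)$, and large $n$,*

$$\mathbb E\langle\Delta,\chi(X)-\Phi(\Theta)\rangle^2\le n^{C\varepsilon}\|\Delta\|_F^2/p .$$

*(ii) With probability tending to one, $X$ has at most $p/2$ eigenvalues of magnitude at least $2-\kappa$.*

*Proof.* Put $J=\min(\Theta,1)$, so that $\operatorname{tr}J=R$.

(i) *Reduction to resolvents.* Choose a fixed smooth compactly supported $g_2$ equal to $x-\chi_+(x)$ on $[-3,\infty)$. On that half-line,

$$\chi(x)=x-g_2(x)-g_1(x)\Big/\!\int g_1\,d\nu_0,\qquad \int g_1\,d\nu_0\asymp\kappa^{3/2}.$$

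The smallest eigenvalue of $X$ is at least $-\|\widetilde W\|$. Using this formula on the whole real line therefore causes an exponentially small error in $L^2$, relative to $\|\Delta\|_1$. As $\nu_\theta$ has mean $\theta$, the linear term contributes $\langle\Delta,\widetilde W\rangle$, whose variance is at most $2\|\Delta\|_F^2/N$.

It remains to treat $(g,\tau)=(g_1,\kappa)$ and $(g_2,1)$. For any fixed $l\ge1$, the Helffer–Sjöstrand formula [24, §2.2] gives

$$g(x)=\int(x-z)^{-1}\omega(dz).$$

Here $\omega$ is a complex measure on $\{\operatorname{Re}z\in\operatorname{supp}g,\ |\operatorname{Im}z|\le\tau\}$, with density bounded by $C_l\tau^{-1}(|\operatorname{Im}z|/\tau)^l$. Its total variation is $O(\tau)$. With $Q=(\mathrm I+m\Theta)^{-1}$, the error associated with $g$ is

$$\int\operatorname{tr}\big[\Delta\big((X-z)^{-1}-mQ\big)\big]\,\omega(dz).\tag{14}$$

The integrand is always at most $2\|\Delta\|_1/|\operatorname{Im}z|$ in modulus. For large $l$, the region $|\operatorname{Im}z|<n^{-\varepsilon}\tau$ is thus negligible. The same bound disposes of the exceptional events in (12). By conjugation, we may restrict to $n^{-\varepsilon}\tau\le\operatorname{Im}z\le\tau$.

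*The resolvent estimate.* In this region,

$$|1+m\theta|\ge cn^{-\varepsilon}(1+\theta)\qquad(\theta\ge0).$$

For $g_1$, this holds because $\operatorname{Re}z<0$ implies $\operatorname{Re}m>0$, while $|m|\asymp1$. For $g_2$, use $1+m\theta=m(\theta-z-m)$. Hence $Q$ and $\Omega=\max(\Theta,1)Q$ have norm $O(n^\varepsilon)$.

Also $\operatorname{Im}m\le C\sqrt\tau$. The first bound in (12) is therefore at most $n^{C\varepsilon}\Psi$, where $\Psi=(N\sqrt\tau)^{-1/2}\le N^{-1/3}$. Since $\Theta Q=J^{1/2}\Omega J^{1/2}$, the Woodbury identity gives

$$(X-z)^{-1}-mQ=QYQ-QYJ^{1/2}\Omega\big(\mathrm I+J^{1/2}YJ^{1/2}\Omega\big)^{-1}J^{1/2}YQ .\tag{15}$$

Apply (12) in an eigenbasis of $J$. For each unit eigenvector $x$ of $\Delta$, it gives

$$\|J^{1/2}YJ^{1/2}\|_F\le n^{C\varepsilon}R\Psi,\qquad \|J^{1/2}YQx\|^2\le n^{C\varepsilon}R\Psi^2 .$$

As $R\Psi=O(n^{1/5-1/3})$, the inverse in (15) exists and has norm at most $2$. The second term in (15) thus contributes at most $n^{C\varepsilon}R\Psi^2\|\Delta\|_1$ to the integrand.

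For the first term, condition on the eigenvalues of $\widetilde W$. Its eigenvectors are Haar, so $\operatorname{tr}(Q\Delta QY)$ has conditional mean $\operatorname{tr}(Q\Delta Q)\operatorname{tr}Y/N$. As a function of the eigenvectors, its gradient is bounded by the Frobenius norm of the commutator of $Q\Delta Q$ with $(\widetilde W-z)^{-1}$. The Poincaré inequality bounds its conditional variance by

$$\frac{C}{N^2}\|Q\Delta Q\|_F^2\,\|(\widetilde W-z)^{-1}\|_F^2=C\|Q\Delta Q\|_F^2\,\frac{\operatorname{Im}(m+\operatorname{tr}Y/N)}{N\operatorname{Im}z}.$$

By (12), the integrand in (14) consequently has $L^2$ norm at most

$$n^{C\varepsilon}\Big(\Psi\|\Delta\|_F+\big((N\tau)^{-1}+R\Psi^2\big)\|\Delta\|_1\Big).$$

*Integration.* Multiply by $\tau$ for the total variation of $\omega$, and by $\tau^{-3/2}$ for the normalisation of $g$ in $\chi$. Using $\tau\ge\kappa$ and $\|\Delta\|_1\le CL^{d/2}\|\Delta\|_F$, we obtain

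$$n^{C\varepsilon}\frac{\|\Delta\|_F}{\sqrt p}\Bigg(1+\sqrt{\frac{L^d}p}+\frac{RL^{d/2}}{n^{1/3}p^{1/6}}\Bigg).$$

The bracket is bounded, because $L^d\le p$ and $RL^{d/2}\le Cn^{13/40}p^{1/8}$.

(ii) Since $\Theta$ is nonnegative definite, (13) bounds the number of eigenvalues at most $-2+\kappa$ by $CN\kappa^{3/2}=o(p)$.

For the other edge, let $\mathcal V$ be the spectral subspace on which $\widetilde W\le2-2\kappa$. Let $G$ equal $(2-\kappa-\widetilde W)^{-1}$ on $\mathcal V$, and zero on its orthogonal complement. By (13), $\mathcal V$ has codimension $o(p)$. Summing (13) over dyadic distances from $2$ gives $\operatorname{tr}G\le CN$. By Haar invariance, the conditional mean of $\operatorname{tr}(JG)$ given such eigenvalues is at most $CR$.

The matrix $G^{1/2}JG^{1/2}$ has at most $\operatorname{tr}(JG)$ eigenvalues that are $1$ or more. So the quadratic form $2-\kappa-\widetilde W-J$ is positive on a subspace of $\mathcal V$ of codimension at most $\operatorname{tr}(JG)$. Finally, $\Theta-J$ has rank at most $R$. The number of eigenvalues of $X$ that are at least $2-\kappa$ is therefore at most $o(p)+\operatorname{tr}(JG)+R$. Since $R=o(p)$ by (9), Markov's inequality finishes the proof. ∎

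*Proof of Theorem 2(b).* By Lemma 3, Lemma 1 applies with $\Delta=0$. At a cost of $o(1)$ in probability, we may therefore suppose that, given $(Z,S)$, the matrix $X=B/\sigma$ has the law in Lemma 5. Given $(Z,S)$, the matrix $\Theta$, the vectors $w_k$ and the change of coordinates in Lemma 3 are all deterministic.

By Lemma 5(ii), every eigenpair of $A$ with $\chi(\lambda/\sigma)\ne0$ is among the $p$ supplied. The argument of $\Phi^{-1}$ in step 3 is then $a_k+\xi_k$, where

$$\xi_k=w_k^\top\big(\chi(X)-\Phi(\Theta)\big)w_k .$$

By Lemma 2,

$$\frac n\sigma(\hat\mu_k-\mu_k)=c_k\xi_k+O\big(\xi_k^2+|a_k-\Phi(\theta_k)|\big),\qquad c_k=(\Phi^{-1})'(a_k).$$

The $c_k$ are bounded and determined by $(Z,S)$. For coordinates $a,a'$, apply Lemma 5(i) with $\Delta=\sum_\Gamma k^{(a)}k^{(a')}c_kw_kw_k^\top$. This gives

$$\Big|\sum_{k\in\Gamma}k^{(a)}k^{(a')}c_k\xi_k\Big|\lesssim\frac{L^{2+d/2}}{\sqrt p}=\sqrt nL^{2-s}.$$

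Applying it with each $\Delta=w_kw_k^\top$, and summing expectations, gives

$$\sum_{k\in\Gamma}\|k\|^2\xi_k^2\lesssim L^{2+d}/p\le\sqrt nL^{2-s}.$$

Lemma 4 controls the remaining terms, and Lemma 3 controls the axis coefficients. The omitted frequencies contribute $O(L^{2-s})$ to $\mathbf H$. Altogether,

$$\|\hat{\mathbf H}-\mathbf H\|\lesssim L^{2-s}+n^{-1/2}\le2r_{n,p}.$$

The eigenvalues of $\mathbf H$ lie in $[4,C]$, so $\hat{\mathbf H}$ is positive definite with probability tending to one when $\varepsilon$ is small. Formula (3) now yields

$$\max_{i,j}|\hat D^{ij}-D_{\mathcal M}^{ij}|\le C\Big(\|\hat{\mathbf H}-\mathbf H\|+\max_i\|\hat Z_i-Z_i\|\Big)\lesssim r_{n,p}.\qquad∎$$
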